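# Which Payoffs Are Embedded in Single-Player Control Problems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jourdain and Martini attach to a European value function $v$ the American payoff $f=\inf_t v(t,\cdot)$, and Larsson, Müller and Teichmann carried this construction over to stopper-controller games. We study how far it can be inverted. For uniformly elliptic controlled diffusions with bounded smooth coefficients, in any dimension and for any finite horizon, every bounded continuous $f$ arises in this way, provided that $v$ may be singular at maturity. In the Black-Scholes model this means a measure-valued European payoff, and the put is included. The singularity cannot be avoided: one Lipschitz payoff forces $v$ to blow up in all these models, and in the Black-Scholes model one $C^\infty$ payoff forces infinitely many Dirac masses. For finite Markov chains the construction is onto for every horizon $T$. It is one-to-one if $T\|Q\|_\infty<\pi$, or, for controlled chains, if $T\max\|Q\|_\infty<4\log 2$. Both constants are optimal. These results concern payoffs; equality of American and European values is not asserted.

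## 1. Introduction

In [7, 8], Jourdain and Martini found a way to produce American options from European ones. Let $v(t,x)$ be the Black-Scholes price of a European option with payoff $g$ and time to maturity $t$, and set
$$f(x):=\inf_{0\le t\le T}v(t,x).\tag{1.1}$$
Then $v$ dominates the price of the American option with payoff $f$. If the minimizing time depends continuously on $x$, the two prices agree on the continuation region. Larsson, Müller and Teichmann [12] proved this for nonlinear expectations, also with a supremum in (1.1), and so embedded a class of stopper-controller games into control problems with one player.

In applications it is $f$ that is given. This leads to the inverse problem stated in [12, Section 4.2]: for which $f$ can (1.1) be solved for $g$? The known results are partial. Jourdain and Martini derived analyticity properties of the payoffs produced by their construction, and showed that the put is not represented by any member of a natural family of European claims. Christensen, Kallsen and Lenga [1] admitted generalized European payoffs and gave a verification theorem, whose hypotheses they checked numerically for the put. For a Markov chain with $d$ states and generator $Q$, solvability is announced in [12, Remark 6.1] for $d=2$, in part for $d=3$, and for general $d$ when $T<1/\|Q\|$.

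We show that solvability is no restriction on a bounded continuous payoff, and that the limits of the method lie elsewhere. For uniformly elliptic Hamilton-Jacobi-Bellman (HJB) equations with bounded smooth coefficients, (1.1) can be solved at every point $x$, once $v$ is allowed to be singular at maturity (Theorem 2.2). What fails is regularity. A single Lipschitz payoff makes every solution unbounded in every such model (Theorem 2.3). In the Black-Scholes model a smooth payoff forces the blow-up rate $t^{-1/2}$, which is the worst that our solutions can have (Theorem 4.2). For finite chains, linear or controlled, a solution exists for all $d$ and $T$. Here it is uniqueness that fails, and we find the exact horizon up to which it is guaranteed (Theorem 5.1).

All of this concerns the identity (1.1). To conclude that the game and the control problem have the same value one needs more, for instance the continuous minimizer of [12, Corollary 2.10]. We do not claim this, for the put or otherwise. In the example of Theorem 4.2 the infimum is attained at a positive time only for countably many $x$.

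The existence proof has a topological part and an analytic part. We first solve (1.1) on a lattice by the Poincaré-Miranda theorem, a step in the spirit of Kishi's existence theorem for nonsymmetric kernels [9]. The difficulty is that the contact times may tend to zero with the mesh, so that equality could be lost in the limit. A covering estimate (Proposition 3.4) excludes this at every point, and also gives the lower bound of Theorem 2.3.

Section 2 states the results for controlled diffusions and Section 3 proves them. Section 4 treats the Black-Scholes model and Section 5 finite state spaces. The appendices contain notation and the standard results that we use.

## 2. On the inverse problem in a nonlinear framework

### 2.1. Setup

Throughout, $t$ denotes time to maturity, and $T\in(0,\infty)$ is fixed. Let $A$ be a nonempty set of controls, let $r\in\mathbb R$ and $0<\lambda\le\Lambda$, and let
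$$\mathcal K:=\{(a,b): a\in\mathbb R^{n\times n}\text{ symmetric},\ \lambda I\le a\le\Lambda I,\ b\in\mathbb R^n,\ |b|\le\Lambda\}.$$
We take coefficients $(a,b):\mathbb R^n\times A\to\mathcal K$ that are $C^2$ in $x$, with first and second derivatives bounded uniformly in the control. We define
$$L\varphi(x):=\sup_{\alpha\in A}\big\{\operatorname{tr}(a(x,\alpha)D^2\varphi(x))+b(x,\alpha)\cdot D\varphi(x)\big\}-r\varphi(x),\tag{2.1}$$
or the same with an infimum. In logarithmic prices this covers the multi-asset Black-Scholes model and uncertain volatility, with nondegenerate covariances.

For $g\in C_b(\mathbb R^n)$ the equation
$$\partial_tv=Lv,\qquad v(0,\cdot)=g,\tag{2.2}$$
has a classical solution $v(t,x)=S_tg(x)$ that is bounded on bounded time intervals (Appendix B). It is the value function of the single-player problem with terminal payoff $g$. It is unique by Lemma 3.1 below, so $(S_t)$ is a semigroup.

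**Definition 2.1.** A *generalized value function* is a function $v$ on $(0,\infty)\times\mathbb R^n$ such that $v(s,\cdot)\in C_b(\mathbb R^n)$ and $v(s+t,\cdot)=S_tv(s,\cdot)$ for all $s,t>0$. It *embeds* $f$ if
$$f(x)=\inf_{0<t\le T}v(t,x)\qquad\text{for all }x\in\mathbb R^n.$$

Thus $v$ is an ordinary value function at any positive distance from maturity.

### 2.2. Value functions and embedded payoffs

**Theorem 2.2.** *Let $L$ be as in Section 2.1. Every $f\in C_b(\mathbb R^n)$ is embedded by a generalized value function. Likewise, every $h\in C_b(\mathbb R^n)$ equals $\sup_{0<t\le T}v(t,\cdot)$ for some generalized value function $v$.*

The next result shows that the class of value functions has to be enlarged. Consider the bounded Lipschitz functions
$$\tau(\xi):=\sum_{k\ge0}\Big(\frac23\Big)^k\operatorname{dist}(\xi,2^{-k}\mathbb Z),\qquad f(x):=-\sum_{i=1}^n\tau(x_i).\tag{2.3}$$

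**Theorem 2.3.** *For every $L$ as in Section 2.1 and every $T$, each generalized value function that embeds the payoff (2.3) satisfies*
$$\lim_{t\downarrow0}\ \sup_{x}v(t,x)=\infty .$$
*In particular, (1.1) has no solution $g\in C_b(\mathbb R^n)$ for this payoff.*

Both proofs are given in Section 3.3. Ordinary terminal payoffs are nevertheless enough for approximation.

**Corollary 2.4.** *Every $f\in C_b(\mathbb R^n)$ is a locally uniform limit of payoffs $\min_{0\le t\le T}S_tg$ with $g\in C_b(\mathbb R^n)$.*

*Proof.* Let $v$ embed $f$. As $s\downarrow0$, the continuous functions $\min_{s\le t\le T}v(t,\cdot)$ decrease to $f$, locally uniformly by Dini's theorem. Since $v$ is continuous near $t=T$, the same limit holds for the minimum over $[s,s+T]$. Take $g=v(s,\cdot)$. ∎

**Remark 2.5.** Ellipticity cannot simply be dropped from Theorem 2.2. For $n=1$ and $L=\partial_x$, the embedded payoffs are $x\mapsto\min_{[x,x+T]}g$, and these have no strict local minimum.

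## 3. Kolmogorov Equations and Estimates near Maturity

### 3.1. Linear diffusions

Let $\mathcal W$ be the set of $w\in C^{1,2}((0,\infty)\times\mathbb R^n)$ such that at each point
$$\partial_tw=\operatorname{tr}(aD^2w)+b\cdot Dw\qquad\text{for some }(a,b)\in\mathcal K.$$
Since $\mathcal K$ is compact and convex, $e^{rt}(v-\tilde v)\in\mathcal W$ whenever $v$ and $\tilde v$ solve $\partial_tv=Lv$.

By the Harnack inequality (Appendix B) there is $\gamma>0$ such that, for all $R\ge1$ and all nonnegative $w\in\mathcal W$,
$$w(s,y)\le C_R\,(t/s)^\gamma\, w(t,x)\qquad\text{if }0<2s\le t\le2T,\ |x-y|\le R\sqrt t.\tag{3.1}$$
Indeed, double the time at the point $y$ until it lies in $(t/4,t/2]$, and then pass to $(t,x)$. Only the cost of the last step depends on $R$.

We call a diffusion *admissible* if its generator is $\operatorname{tr}(a(t,x)D^2)+b(t,x)\cdot D$ with smooth $(a,b):(0,\infty)\times\mathbb R^n\to\mathcal K$. We index it by time to maturity. Under $\mathbb P_{t,x}$ it starts from $Y_t=x$, and the index runs down to $0$, where the path has a limit because the coefficients are bounded. For bounded Borel $\phi$ put
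$$U_\phi(t,x):=\mathbb E_{t,x}[\phi(Y_0)].$$
Then $U_\phi(s,Y_s)$ is a martingale. By interior regularity $U_\phi$ solves the Kolmogorov equation classically, so $U_\phi\in\mathcal W$.

Two estimates hold uniformly over admissible diffusions. The exponential martingale inequality gives
$$\mathbb P_{t,x}\Big[\sup_{s\le\theta\le t}|Y_\theta-x|\ge\xi\sqrt{t-s}\Big]\le Ce^{-c\xi^2},\qquad 0\le s<t\le T.\tag{3.2}$$
Moreover,
$$\mathbb P_{t,x}[Y_0\in B(y,\rho)]\ge c_R\,(\rho^2/t)^\gamma\qquad\text{if }\rho^2\le t\le T,\ |x-y|\le R\sqrt t.\tag{3.3}$$
To see this, note that by (3.2) the probability is at least $1/2$ at the starting point $(\kappa\rho^2,y)$, for a small constant $\kappa\le1/2$. Then apply (3.1).

**Lemma 3.1.** *Let $w\in\mathcal W$ be continuous up to $t=0$ and bounded on bounded time intervals. For every $\delta>0$ there is an admissible diffusion with $|w(t,x)-U_{w(0,\cdot)}(t,x)|\le\delta t$ for all $(t,x)$.*

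*Proof.* Near each point, some constant pair in $\mathcal K$ satisfies the equation for $w$ with error at most $\delta$. A partition of unity gives smooth $\mathcal K$-valued coefficients with the same error everywhere. Apply Itô's formula to $w(s,Y_s)$ and let $s\downarrow0$. ∎

We use three consequences, the second of which also relies on (3.2).

- The solution of (2.2) is unique, and $S_t$ preserves order.
- If $g_k\to g$ boundedly and locally uniformly, then $S_tg_k\to S_tg$ locally uniformly on $[0,\infty)\times\mathbb R^n$. We call this *stability*.
- If $w\in\mathcal W$ is bounded on $[s,t]\times\mathbb R^n$ whenever $0<s<t$, then $\sup_xw(t,x)$ is nonincreasing in $t$.

The next two lemmas are versions of the Carleson estimate and the doubling property of caloric measure, see Garofalo [4] and Safonov and Yuan [15]. The choice of an extremal scale follows Fabes and Safonov [2]. We include proofs for our setting, which has a drift.

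**Lemma 3.2.** *Let $\phi\ge0$ be bounded and Borel and vanish on $B(x,\rho)$, where $\rho^2\le T$. Then*
$$U_\phi(t,x)\le C\,\frac t{\rho^2}\,U_\phi(\rho^2,x)\qquad\text{for }0<t\le\rho^2/2.$$

*Proof.* Put $t_j=4^{-j}t$ and $\rho_j=(3/4)^j\rho/5$ for $j\ge0$, so that $\sum_j\rho_j<\rho$. Stop $Y$ the first time that, during one of the intervals $[t_{j+1},t_j]$, it is at distance $\rho_j$ from $Y_{t_j}$. Until then it stays in $B(x,\rho)$. If it is never stopped, then $\phi(Y_0)=0$.

Let $N=\rho^2/t$. By (3.2), stopping occurs in the $j$th interval with probability at most $C\exp(-c(9/4)^jN)$. By (3.1), the value of $U_\phi$ at that moment is at most $C(4^{j+1}N)^\gamma U_\phi(\rho^2,x)$. The claim follows from optional stopping and
$$\sum_{j\ge0}(4^{j+1}N)^\gamma\exp(-c(9/4)^jN)\le C/N.\qquad∎$$

**Lemma 3.3.** *Let $t\le T$, let $\omega$ be the law of $Y_0$ under $\mathbb P_{t,x}$, and let $|y-x|\le4\sqrt t$. Write $M(\rho)=\omega(B(y,\rho))$.*

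*(i) For $0<\rho\le\rho'$ we have $M(\rho')\le C(\rho'/\rho)^{2\gamma}M(\rho)$.*

*(ii) If $\rho^2\le t$ and the bounded Borel function $\phi\ge0$ vanishes outside $B(y,\rho)$, then $U_\phi(t,x)\le C\,U_\phi(\rho^2,y)\,M(\rho)$.*

*(iii) If $|y-x|\le\sqrt t$, then $M(4^{-j}\sqrt t)\le(1+c)^{-j}$ for all $j\in\mathbb N$.*

*Proof.* By (3.2) and the Markov property there is a constant $k_0\ge1$ with
$$\mathbb P_{t,x}[|Y_s-y|\le k\xi]\le2M((k+k_0)\xi)\qquad\text{if }0<s\le\xi^2\le t,\ k\ge0.\tag{3.4}$$

(i) Choose $\xi\ge\rho$ at which $\xi^{-2\gamma}M(\xi)$ is at least half of its supremum over $[\rho,\infty)$. It suffices to prove
$$M(\rho)\ge c(\rho/\xi)^{2\gamma}M(\xi).\tag{3.5}$$
If $\xi^2\ge t$, this follows from $M\le1$ and the bound $M(\rho)\ge c\min(1,\rho^2/t)^\gamma$ given by (3.3).

Otherwise put $D=|Y_{\xi^2}-y|/\xi$. By (3.4) and the choice of $\xi$, we have $\mathbb P_{t,x}[D\le k]\le4(k+k_0)^{2\gamma}M(\xi)$. Hence, by (3.2), for every integer $K\ge1$,
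$$M(\xi)\le\mathbb P_{t,x}[D\le K]+CM(\xi)\sum_{k\ge K}(k+1+k_0)^{2\gamma}e^{-c(k-1)^2}.$$
For a large constant $K$ this gives $\mathbb P_{t,x}[D\le K]\ge M(\xi)/2$. Now (3.5) follows from (3.3), applied at time $\xi^2$ with $R=K$.

(ii) Put $s=\rho^2/8$ and $V=U_\phi(\rho^2,y)$. By (3.1), $U_\phi(s,\cdot)\le CV$ on $B(y,2\rho)$. For $|z-y|=2\rho$ and $0<\theta\le s$, Lemma 3.2 with radius $\rho/2$ and (3.1) give
$$U_\phi(\theta,z)\le CU_\phi(\rho^2/4,z)\le CV.$$
A path that starts outside $B(y,2\rho)$ must cross its boundary in order to end in $B(y,\rho)$. So optional stopping and (3.2) yield $U_\phi(s,z)\le CV\exp(-c|z-y|^2/\rho^2)$ for all $z$. By (3.4) and (i),
$$U_\phi(t,x)=\mathbb E_{t,x}[U_\phi(s,Y_s)]\le CV\sum_{k\ge0}e^{-ck^2}M((k+1+k_0)\rho)\le CV\,M(\rho).$$

(iii) Let $\rho\le\sqrt t$ and $|y'-y|=3\rho$. Since $B(y,\rho)\subset B(y',4\rho)$, part (i) at $y'$ gives $\omega(B(y',\rho))\ge cM(\rho)$. The balls $B(y,\rho)$ and $B(y',\rho)$ are disjoint subsets of $B(y,4\rho)$. Thus $M(4\rho)\ge(1+c)M(\rho)$, and we iterate. ∎

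### 3.2. A covering estimate

The following proposition controls a nonnegative solution that is small somewhere above each point, at times that may depend arbitrarily on the point.

**Proposition 3.4.** *There are constants $\eta\in(0,1/2]$ and $C$ with the following property. Let $w\in\mathcal W$ be nonnegative and bounded, and let $0<t\le T$ and $\varepsilon>0$. Suppose that*
$$\inf_{0<s\le t}w(s,y)<\varepsilon\qquad\text{for all but finitely many }y\in B(x,\sqrt t).\tag{3.6}$$
*Then*
$$w(\eta t,x)\le C\varepsilon+\tfrac12w(t,x).\tag{3.7}$$
*If (3.6) holds for every $x\in\mathbb R^n$, then $\sup_xw(t,x)\le2C\varepsilon$.*

*Proof.* Let $N$ be a union of small open balls around the exceptional points. By Lemma 3.3(iii) we can choose them so that $\|w\|_\infty\,\omega(N)\le\varepsilon$ for every admissible diffusion. The set $K=B(x,\sqrt t)\setminus N$ is compact. Hence there is $s_0>0$ such that $\min_{s_0\le s\le t}w(s,y)<\varepsilon$ for all $y\in K$.

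Let $0<\theta<\min(s_0,\varepsilon)$ and $\phi=w(\theta,\cdot)$. By Lemma 3.1 choose an admissible diffusion with
$$|w(\theta+s,y)-U_\phi(s,y)|\le\theta\qquad\text{for }s\le T,\ y\in\mathbb R^n.$$
Each $y\in K$ then has a radius $\rho_y\in(0,\sqrt t]$ with $U_\phi(\rho_y^2,y)\le2\varepsilon$. By Besicovitch's theorem, countably many of the balls $B(y,\rho_y)$, say $B_j$, cover $K$ with bounded overlap. Set $\phi_1=\phi\mathbf 1_{B(x,\sqrt t)}$ and $\phi_2=\phi-\phi_1$. Lemma 3.3(ii) gives
$$U_{\phi_1}(t,x)\le\varepsilon+\sum_jU_{\phi\mathbf 1_{B_j}}(t,x)\le\varepsilon+C\varepsilon\sum_j\omega(B_j)\le C\varepsilon.$$
Applying (3.1) to $U_{\phi_1}$ and Lemma 3.2 to $U_{\phi_2}$, we obtain for $\eta\le1/2$
$$U_\phi(\eta t,x)\le C\eta^{-\gamma}\varepsilon+C_1\eta\,U_\phi(t,x).$$
Fix $\eta$ with $C_1\eta\le1/2$ and let $\theta\downarrow0$. This proves (3.7).

For the last claim take the supremum over $x$ in (3.7), and use that $\sup_xw(t,x)\le\sup_xw(\eta t,x)<\infty$. ∎

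### 3.3. Proofs

For $f\in C_b(\mathbb R^n)$ and a generalized value function $v$ we write
$$\psi(t,x):=e^{rt}\big(f(x)-S_tf(x)\big),\qquad w(t,x):=e^{rt}\big(v(t,x)-S_tf(x)\big).$$
Then $w\in\mathcal W$ and $w-\psi=e^{rt}(v-f)$. The function $\psi$ is continuous and bounded on $[0,T]\times\mathbb R^n$, and it vanishes at $t=0$. If $v$ embeds $f$, then
$$w\ge0,\tag{3.8}$$
because $v(t,\cdot)=S_{t-s}v(s,\cdot)\ge S_{t-s}f\to S_tf$ as $s\downarrow0$.

*Proof of Theorem 2.2.* The map $g\mapsto-S_t(-g)$ is the semigroup obtained by exchanging supremum and infimum in (2.1). It is therefore enough to prove the first statement.

*Step 1: a lattice problem.* Let $\ell=2^{-k}$ with $\ell^2\le T$. For $z\in\ell\mathbb Z^n$ and $m\in[0,\bar m]^{\ell\mathbb Z^n}$ put
$$g_m(x):=f(x)+\sum_{z'}m_{z'}\Big(1-\frac{2|x-z'|}\ell\Big)^+,\qquad\Psi_z(m):=\min_{t\in\{0\}\cup[\ell^2,T]}S_tg_m(z)-f(z).$$
By stability, $\Psi_z$ is continuous in the product topology. Since $g_m(z)=f(z)+m_z$, we have $\Psi_z(m)\le0$ if $m_z=0$. If $m_z=\bar m$, then $g_m-f\ge\bar m/2$ on $B(z,\ell/4)$, and Lemma 3.1 with (3.3) gives
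$$e^{rt}(S_tg_m-S_tf)(z)\ge c\,\bar m\,\big(\ell^2/(16T)\big)^\gamma\qquad\text{for }t\in[\ell^2,T].$$
For large $\bar m$ this exceeds $\sup|\psi|$, so $\Psi_z(m)\ge0$. By Lemma B.1 the $\Psi_z$ have a common zero $m$.

Let $w_k=e^{rt}(S_tg_m-S_tf)$. It belongs to $\mathcal W$, it is nonnegative, bounded and continuous up to $t=0$, and it has two further properties.

(a) We have $w_k(t,z)\ge\psi(t,z)$ for $z\in\ell\mathbb Z^n$ and $t\in[\ell^2,T]$.

(b) For each $y\in\mathbb R^n$, either $w_k(0,y)=0$, or there are $z\in B(y,\ell)$ and $s\in[\ell^2,T]$ with
$$w_k(s,z)=\psi(s,z)\qquad\text{and}\qquad w_k(s/2,y)\le C\psi(s,z).$$

For (b), note that $w_k(0,y)>0$ implies $m_z>0$ at a lattice point $z\in B(y,\ell)$. The minimum in $\Psi_z$ is then attained at some $s\ge\ell^2$, and the inequality follows from (3.1).

*Step 2: compactness.* By (b), Proposition 3.4 applies to $w_k$ for every $x$, with $t=T$ and an $\varepsilon$ that does not depend on $k$. Hence the $w_k$ are uniformly bounded on $[T,\infty)\times\mathbb R^n$. By (3.1) they are bounded by a fixed multiple of $t^{-\gamma}$ for $t\le T$. The Krylov-Safonov Hölder estimate gives a subsequence that converges locally uniformly on $(0,\infty)\times\mathbb R^n$ to some $w\ge0$. By stability, $v:=S_tf+e^{-rt}w$ is a generalized value function. By (a) and the density of the dyadic points, $v\ge f$ on $(0,T]\times\mathbb R^n$.

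*Step 3: equality at every point.* Suppose that $\inf_{0<t\le T}v(t,x)>f(x)$ for some $x$. Then there is $\delta>0$ with $w(t,x)\ge\psi(t,x)+2\delta$ for all $t\in(0,T]$. In particular
$$w(t,x)\ge\delta\qquad\text{for small }t.\tag{3.9}$$
By (3.1), $w(t,z)\ge cw(t/2,x)\ge c\delta$ for small $t$ and $z\in B(x,2\sqrt t)$. So there is $t_1\in(0,T]$ such that $w>\psi$ at all these points with $t\le t_1$. By continuity there is $t_0\in(0,t_1]$ such that $w>\psi$ on $[t_1,T]\times B(x,2\sqrt{t_0})$. Consequently,
$$w>\psi\quad\text{on }[t,T]\times B(x,2\sqrt t)\qquad\text{for every }t\le t_0.$$

Fix $t\le t_0$. This set is compact, so $w_k>\psi$ on it for all large $k$ in the subsequence. If also $\ell\le\sqrt t$ and $y\in B(x,\sqrt t)$, then a pair $(s,z)$ in (b) has $z\in B(x,2\sqrt t)$, and hence $s<t$. Thus $w_k$ satisfies (3.6) with
$$\varepsilon(t):=t+C\sup\{|\psi(s,z)|:0\le s\le t,\ z\in B(x,2\sqrt t)\}.$$
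Letting $k\to\infty$ in (3.7) gives
$$w(\eta t,x)\le C\varepsilon(t)+\tfrac12w(t,x)\qquad\text{for all }t\le t_0.$$
Since $\varepsilon(t)\to0$ as $t\downarrow0$, it follows that $w(\eta^jt_0,x)\to0$ as $j\to\infty$. This contradicts (3.9). ∎

The function $\tau$ in (2.3) is a Lipschitz variant of Takagi's function. The next proof uses that $-\tau$ can be touched smoothly from above only at dyadic points; compare [5] for the classical function.

*Proof of Theorem 2.3.* Let $v$ embed $f$. By (3.8) we have $w\ge0$, and $\sup_xw(t,x)$ is nonincreasing. If the assertion fails, $w$ is therefore bounded. Fix $t\in(0,T]$ and let
$$Z_t:=\{y: v(s,y)=f(y)\text{ for some }s\in[t,T]\}.$$

We claim that $Z_t$ is locally finite. Let $y\in Z_t\cap B(0,R)$, with contact time $s$, and let $K$ bound $|D^2v|$ on $[t,T]\times B(0,R+1)$. Suppose that $y_i\notin2^{-k}\mathbb Z$. Consider the segment through $y$ in direction $i$ between the two neighbours of $y_i$ in $2^{-k}\mathbb Z$. On this segment the terms of $\tau$ with index below $k$ are affine, and the others are nonnegative and vanish at the endpoints. So the chord of $f$ at $y$ exceeds $f(y)$ by at least $(2/3)^k\operatorname{dist}(y_i,2^{-k}\mathbb Z)$.

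On the other hand, $v(s,\cdot)\ge f$ with equality at $y$. Hence the excess is at most that for $v(s,\cdot)$, which is at most $K2^{-k}\operatorname{dist}(y_i,2^{-k}\mathbb Z)$. This is impossible when $(4/3)^k>K$. For such $k$ we get $Z_t\cap B(0,R)\subset2^{-k}\mathbb Z^n$, which proves the claim.

Since $e^{rt}S_tf\in\mathcal W$ and $f$ is Lipschitz, Lemma 3.1 and (3.2) give $|\psi(s,y)|\le C'\sqrt s$ for $s\le T$, with $C'$ depending also on $r$. For $y\notin Z_t$ we have $\inf_{s<t}v(s,y)=f(y)$, so that $\inf_{s\le t}w(s,y)\le C'\sqrt t$. Proposition 3.4 now yields $\sup_xw(t,x)\le4CC'\sqrt t$ for all $t\le T$. The left side is nonincreasing, so $w=0$ and $v(t,\cdot)=S_tf$.

But $f\le0$, with strict inequality off $\mathbb Z^n$. By Lemma 3.1 and (3.3), $S_Tf(0)<0=f(0)$. This contradicts $v\ge f$. ∎

## 4. Black-Scholes Model

### 4.1. Setup

Let $n=1$, $\sigma>0$ and $r\ge0$, and let $x$ be the logarithm of the stock price. Then $L=\frac{\sigma^2}2\partial_x^2+(r-\frac{\sigma^2}2)\partial_x-r$. The price of a European option whose payoff is a Radon measure $\mu\ge0$ is
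$$P_t\mu(x):=\frac{e^{-rt}}{\sqrt{2\pi\sigma^2t}}\int\exp\Big(-\frac{(y-x-(r-\sigma^2/2)t)^2}{2\sigma^2t}\Big)\mu(dy).$$
For a function $g$ we write $P_tg$ for the same integral against $g(y)\,dy$, and $P_0g=g$.

### 4.2. Option Pricing

**Corollary 4.1.** *For every $f\in C_b(\mathbb R)$, in particular for the put $f(x)=(K-e^x)^+$, there is a measure $\nu\ge0$ such that*
$$f(x)=\inf_{0<t\le T}(P_tf+P_t\nu)(x)\qquad\text{for all }x\in\mathbb R,$$
*and $\sup_xP_t\nu(x)=O(t^{-1/2})$ as $t\downarrow0$.*

*Proof.* Take $v$ from Theorem 2.2. After a linear change of variables, $w$ is a solution of the heat equation on $(0,\infty)\times\mathbb R$, and it is nonnegative by (3.8). By Widder's theorem [18] it is the Gauss transform of a nonnegative measure. This gives $v=P_tf+P_t\nu$. Since $P_T\nu$ is bounded, $\sup_x\nu([x,x+1])<\infty$, and the rate follows. ∎

Neither the use of measures nor the rate can be improved, even for the positive, periodic, $C^\infty$ payoff
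$$f(x):=1+\sum_{k\ge1}e^{-2^k/k}\cos(2^kx).\tag{4.1}$$
Note that $Lf<0$ near $x=0$.

**Theorem 4.2.** *Let $f$ be given by (4.1). Let $\mu\ge0$ be a measure such that $P_T\mu$ is finite everywhere and $P_t\mu\ge f$ for $0<t\le T$.*

*(i) The set $Z:=\{x:P_t\mu(x)=f(x)\text{ for some }t\in(0,T]\}$ is countable.*

*(ii) If $\inf_{0<t\le T}P_t\mu=f$, then $\mu=f\,dx+\nu$, where $\nu\ge0$ is purely atomic and has an atom in every open interval on which $Lf<0$. In particular,*
$$\liminf_{t\downarrow0}\ t^{1/2}\sup_xP_t\mu(x)>0.$$

*Moreover, no Borel function $g$ with $P_T|g|$ finite everywhere satisfies $\inf_{0\le t\le T}P_tg=f$.*

*Proof.* We first record two properties of $f$. It is not analytic on any interval. Otherwise a tail of the series, which has arbitrarily short period, would be analytic on a full period and hence on $\mathbb R$. Its Fourier coefficients would then decay exponentially, which they do not.

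Next, for large $j$ and all $N=2^k$,
$$N^je^{-N/(2k)}\le(4j\log_2j)^j.$$
For $N\le j^2$ use $k\le2\log_2j$ and maximize over $N$. For $N>j^2$ use $j\log N\le\sqrt N\log N\le N/(2k)$. Since $\sum_ke^{-2^k/(2k)}<\infty$, we obtain
$$|f^{(j)}|\le C^{j+1}j!\,(\log(j+e))^j.$$
The functions that satisfy such bounds locally form a Denjoy-Carleman class. It contains the analytic functions, it is closed under sums and composition, and it is quasianalytic, see [17]. In particular, a member whose zeros accumulate at an interior point vanishes near that point.

(i) The function $v=P_t\mu$ is real analytic on $(0,T)\times\mathbb R$, it is continuous in $t$ up to $T$, and $v(T,\cdot)$ is analytic. By the two properties above, the zeros of $v(T,\cdot)-f$ are isolated. This settles the case $\partial_tv\equiv0$.

In the remaining case, suppose that $Z$ is uncountable. Then there are contact points $(t_j,x_j)$, with distinct $x_j$, that converge to a point of $(0,T)\times\mathbb R$. They are zeros of $\partial_tv$. By Puiseux's theorem, the zero set of $\partial_tv$ near the limit point is covered by finitely many analytic arcs $\zeta\mapsto(t(\zeta),x(\zeta))$ that pass through this point at $\zeta=0$. One arc contains infinitely many of the contact points, at parameters tending to $0$. By quasianalyticity,
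$$f(x(\zeta))=v(t(\zeta),x(\zeta))\qquad\text{for all }\zeta\text{ near }0.$$
Since $x(\cdot)$ is not constant, it is somewhere a local analytic diffeomorphism. Thus $f$ is analytic on an interval, a contradiction.

(ii) As $t\downarrow0$, the measures $P_t\mu\,dx$ converge vaguely to $\mu$. So $\nu:=\mu-f\,dx\ge0$. By the differentiation theorem for Radon measures [13, Theorem 2.12],
$$\liminf_{\rho\downarrow0}\nu([x-\rho,x+\rho])/\rho>0\qquad\text{for }\nu\text{-almost every }x.$$
At such a point $\liminf_{t\downarrow0}P_t\mu(x)>f(x)$. The infimum is then attained at a positive time, and $x\in Z$. Hence $\nu$ is carried by a countable set.

If $\nu$ vanished near a point $x$ with $Lf(x)<0$, we would have
$$P_t\mu(x)=f(x)+tLf(x)+o(t)<f(x)$$
for small $t$, contrary to the hypothesis. Any atom gives the stated rate.

Finally, suppose that $g$ is as in the last assertion. Then $g\ge f$, and (i) applies to $\mu=g\,dx$. At almost every $x$ with $g(x)>f(x)$ we have $P_tg(x)\to g(x)$ as $t\downarrow0$, and therefore $x\in Z$. So $g=f$ almost everywhere, which contradicts $Lf(0)<0$. ∎

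## 5. Finite State Space

Let $E=\{1,\dots,d\}$ and let $\mathcal S$ be a nonempty compact set of generators, that is, matrices with nonnegative off-diagonal entries and zero row sums. We use the operator norm on $\ell^\infty(E)$, so that
$$\|\mathcal S\|:=\max_{Q\in\mathcal S}\|Q\|_\infty=2q,\qquad q:=\max_{Q\in\mathcal S}\max_i|Q_{ii}|.$$
As in [12, Section 6], the value function $v(t)=S_tg$ solves
$$v'=\sup_{Q\in\mathcal S}Qv,\qquad v(0)=g\in\mathbb R^d,\tag{5.1}$$
where the supremum is taken in each component. Define, also componentwise,
$$\Phi_*(g):=\min_{0\le t\le T}S_tg,\qquad\Phi^*(g):=\max_{0\le t\le T}S_tg.$$

**Theorem 5.1.** *The following hold for both maps $\Phi_*,\Phi^*:\mathbb R^d\to\mathbb R^d$.*

*(i) They are onto, for all $d$, $\mathcal S$ and $T$.*

*(ii) They are one-to-one if $T\|\mathcal S\|<4\log2$. When $\mathcal S=\{Q\}$, they are one-to-one if $T\|Q\|_\infty<\pi$.*

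*(iii) They are not one-to-one for a certain generator on four states with $T\|Q\|_\infty=\pi$. For every $\varepsilon>0$, they are not one-to-one for a certain pair of generators on seven states with $T\|\mathcal S\|<4\log2+\varepsilon$.*

Part (i) removes the restrictions on $d$ and $T$ from [12, Remark 6.1]. Part (ii) reduces to the question of whether all components of a solution of a differential system can have zeros in an interval. Nonoscillation estimates of this kind, with the constants $\pi/2$ and $\log4$, are classical; see Nehari [14], Schwarz [16] and Friedland [3]. Part (iii) shows that they remain sharp for the embedding, so that control strictly shortens the horizon on which uniqueness is guaranteed.

*Proof of (i).* The function $V=e^{qt}v$ solves $V'=G(V)$, where $G(V)=\sup_Q(Q+qI)V$. The map $G$ preserves order and is $q$-Lipschitz in the maximum norm. By Picard iteration, ordered initial values give ordered solutions, and their difference is then nondecreasing. Hence
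$$S_t(f+m)\ge S_tf+e^{-qt}m,\qquad S_t(h-m)\le S_th-e^{-qt}m\qquad\text{for }m\ge0.$$
So for large $\bar m$, Lemma B.1 applies on $[0,\bar m]^d$ to $\Psi(m)=\Phi_*(f+m)-f$, and to $\Psi(m)=h-\Phi^*(h-m)$. ∎

*Proof of (ii).* Suppose that $g\ne\tilde g$ have the same image, and put $y=e^{qt}(S_tg-S_t\tilde g)$. Two continuous functions on $[0,T]$ with the same minimum, or the same maximum, agree somewhere. So each component $y_i$ has a zero $t_i\in[0,T]$. Also $|y'|_\infty\le q|y|_\infty$.

Multiply $y$ by a constant so that $J(t)=\int_0^t|y|_\infty\,ds$ satisfies $J(T)=1$. Then $|y_i(t)|\le q|J(t)-J(t_i)|$, and hence $J'\le q\max(J,1-J)$. Therefore
$$qT\ge\int_0^1\frac{d\xi}{\max(\xi,1-\xi)}=2\log2.$$

If $\mathcal S=\{Q\}$, then $y'=(Q+qI)y$, and this matrix has nonnegative entries and row sums $q$. Wirtinger's inequality on each side of $t_i$ gives, in $L^2(0,T)$,
$$\|y_i\|_2\le\frac{2T}\pi\|y_i'\|_2\le\frac{2qT}\pi\max_j\|y_j\|_2.$$
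Hence $2qT\ge\pi$. ∎

*Proof of (iii).* For the linear example let the chain run through the cycle $1\to2\to3\to4\to1$ at rate one, and let $T=\pi/2$. For $g=(1+\theta,0,1-\theta,0)$,
$$v(t)=e^{-t}\big(\cosh t+\theta\cos t,\ \sinh t-\theta\sin t,\ \cosh t-\theta\cos t,\ \sinh t+\theta\sin t\big).$$
For small $|\theta|$ the odd components decrease on $[0,T]$ and the even ones increase. So $\Phi_*(g)=\frac12(1+e^{-\pi})(1,0,1,0)$ does not depend on $\theta$. Neither does $\Phi^*(-g)$.

For the controlled example let $\delta>0$, $q=1+\delta$ and $T=\log4$. Let $\alpha=(2,4,4,2)$ and $\beta=(1,3,3,1)$, viewed as maps on $\{1,2,3,4\}$. Define $\mathcal S=\{Q^\alpha,Q^\beta\}$ by
$$(Q^\alpha v)_i=v_{\alpha(i)}+\delta v_5-qv_i,\qquad(Q^\beta v)_i=v_{\beta(i)}+\delta v_6-qv_i,\qquad i\le4.$$
Under both generators, state 5 jumps to state 7 at rate $q$, and states 6 and 7 are absorbing. Thus $T\|\mathcal S\|=(1+\delta)\,4\log2$.

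Take $\varsigma=1$ for $\Phi_*$ and $\varsigma=-1$ for $\Phi^*$. Put $\kappa(t)=e^{-qt}-2^{-q}$ and $\Delta(t)=8\varsigma e^{-qt}$, and let $p$ solve
$$p'=\varsigma+\kappa^+-\delta p,\qquad p(0)=0.$$
Define $v$ by
$$v_1=v_3=p,\quad v_2=v_4=p+\Delta,\quad\delta v_5=\varsigma-\Delta+\kappa,\quad\delta v_6=\varsigma,\quad\delta v_7=\varsigma-2^{-q}.$$
Then $v_5'=q(v_7-v_5)$, and for $i\le4$,
$$(Q^\beta v)_i=p+\varsigma-qv_i,\qquad(Q^\alpha v)_i=(Q^\beta v)_i+\kappa.$$
It follows that $v$ solves (5.1), with $Q^\alpha$ optimal before time $\log2$ and $Q^\beta$ optimal afterwards.

As $\delta\downarrow0$, uniformly on $[0,T]$,
$$p'\to\varsigma+(e^{-t}-\tfrac12)^+\in[\varsigma,\varsigma+\tfrac12],\qquad\varsigma\Delta'\to-8e^{-t}\le-2.$$
So for small $\delta$ we have $\varsigma v_1'>0$ and $\varsigma v_2'<0$ on $[0,T]$.

Now let $J(t)=1-e^{-t}$ for $t\le\log2$ and $J(t)=e^t/4$ for $t\ge\log2$. This is the extremal function from the proof of (ii). Put
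$$z(t):=e^{-qt}\,(J,\ 1-J,\ -J,\ J-1,\ 0,\ 0,\ 0).$$
Then $z$ is $C^1$, with $z'=Q^\alpha z$ before time $\log2$ and $z'=Q^\beta z$ afterwards. For $i\le4$,
$$(Q^\alpha z-Q^\beta z)_i=\pm e^{-qt}(1-2J).$$
This is Lipschitz and vanishes at $\log2$, so on $[0,T]$ it is bounded by a constant multiple of $|\kappa|$. For small $|\theta|$, adding $\theta z$ to $v$ therefore changes neither the optimal control nor the monotonicity of the first four components. In particular, $v+\theta z$ solves (5.1) on $[0,T]$.

The relevant extremum of components 1 and 3 is attained at $t=0$, where $z_1=z_3=0$. That of components 2 and 4 is attained at $t=T$, where $z_2=z_4=0$. The last three components do not depend on $\theta$. So the payoffs $v(0)+\theta z(0)$ have the same image, although $z(0)\ne0$. ∎

## Appendix A. Notation

We write $B(x,\rho)$ for the closed Euclidean ball and $C_b$ for the bounded continuous functions. In Section 3, the constants $C$, $c$, $\gamma$ and $\eta$ are positive and depend only on $n,\lambda,\Lambda,T$, and on $R$ where this is indicated. In particular they do not depend on the admissible diffusion. The values of $C$ and $c$ may change from line to line.

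## Appendix B. Fixed points and parabolic PDEs

The following is the Poincaré-Miranda theorem for a countable product of intervals.

**Lemma B.1.** *Let $I$ be finite or countable, and let $\Psi_i:[0,\bar m]^I\to\mathbb R$, $i\in I$, be continuous in the product topology. Suppose that $\Psi_i(m)\le0$ if $m_i=0$, and that $\Psi_i(m)\ge0$ if $m_i=\bar m$. Then the $\Psi_i$ have a common zero.*

*Proof.* By the Schauder-Tychonoff theorem, the map with components $\min(\bar m,(m_i-\Psi_i(m))^+)$ has a fixed point. At this point $\Psi_i>0$ would force $m_i=0$, and $\Psi_i<0$ would force $m_i=\bar m$. Both contradict the hypothesis. ∎

We also use three standard results.

*Solvability* [10, Section 6.4]. Under the assumptions of Section 2.1, for every $g\in C_b(\mathbb R^n)$ equation (2.2) has a solution that is $C^{1,2}$ for $t>0$, continuous up to $t=0$, and bounded on bounded time intervals.

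*Harnack and Hölder estimates* [11]; see also [10, Section 4.2]. Let $K_1,K_2\subset(0,\infty)\times\mathbb R^n$ be compact, with all times in $K_1$ smaller than all times in $K_2$. Then $\max_{K_1}w\le C\min_{K_2}w$ for all nonnegative $w\in\mathcal W$, where $C$ depends only on $K_1,K_2,n,\lambda,\Lambda$. Locally bounded subsets of $\mathcal W$ are locally equicontinuous. The rescaling $w(\rho^2t,x_0+\rho x)$ only multiplies the bound on the drift by $\rho$, so the Harnack constant is uniform in $x_0$ and in bounded $\rho$.

*Besicovitch's covering theorem* [13, Theorem 2.7]; see also [6]. Suppose that every point of a bounded set $K\subset\mathbb R^n$ is the centre of a given closed ball. Then countably many of these balls cover $K$ in such a way that no point lies in more than $C(n)$ of them.

## References

[1] S. Christensen, J. Kallsen and M. Lenga, *Are American options European after all?*, arXiv:2002.05571.

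[2] E. B. Fabes and M. V. Safonov, *Behavior near the boundary of positive solutions of second order parabolic equations*, J. Fourier Anal. Appl. 3 (1997), 871–882.

[3] S. Friedland, *Nonoscillation and integral inequalities*, Bull. Amer. Math. Soc. 80 (1974), no. 4.

[4] N. Garofalo, *Second order parabolic equations in nonvariational form: boundary Harnack principle and comparison theorems for nonnegative solutions*, Ann. Mat. Pura Appl. 138 (1984), 267–296.

[5] P. Góra and R. J. Stern, *Subdifferential analysis of the Van der Waerden function*, J. Convex Anal. 18 (2011), 699–705.

[6] M. de Guzmán, *Differentiation of Integrals in $\mathbb R^n$*, Lecture Notes in Math. 481, Springer, 1975.

[7] B. Jourdain and C. Martini, *American prices embedded in European prices*, Ann. Inst. H. Poincaré Anal. Non Linéaire 18 (2001), 1–17.

[8] B. Jourdain and C. Martini, *Approximation of American put prices by European prices via an embedding method*, Ann. Appl. Probab. 12 (2002), 196–223.

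[9] M. Kishi, *An existence theorem in potential theory*, Nagoya Math. J. 27 (1966), 133–137.

[10] N. V. Krylov, *Nonlinear Elliptic and Parabolic Equations of the Second Order*, Reidel, 1987.

[11] N. V. Krylov and M. V. Safonov, *A certain property of solutions of parabolic equations with measurable coefficients*, Math. USSR Izv. 16 (1981), 151–164.

[12] M. Larsson, M. S. Müller and J. Teichmann, *Stopper-controller games embedded in single-player control problems*, arXiv:2006.09493.

[13] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, 1995.

[14] Z. Nehari, *Oscillation theorems for systems of linear differential equations*, Trans. Amer. Math. Soc. 139 (1969), 339–347.

[15] M. V. Safonov and Y. Yuan, *Doubling properties for second order parabolic equations*, Ann. of Math. 150 (1999), 313–327.

[16] B. Schwarz, *Norm conditions for disconjugacy of complex differential systems*, J. Math. Anal. Appl. 28 (1969), 553–568.

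[17] V. Thilliez, *On quasianalytic local rings*, Expo. Math. 26 (2008), 1–23.

[18] D. V. Widder, *Positive temperatures on an infinite rod*, Trans. Amer. Math. Soc. 55 (1944), 85–95.
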